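# Freezing transitions of the constraint satisfaction problem model d-k-CSP with constant domain size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clusters of model d-k-CSP with growing scope length $k$ are known to have diameter $O(n/k)$ when the normalized constraint density $r$ exceeds $1/2$. We ask when this can be improved to freezing of almost all variables in every cluster. For constant domain size $d$ and $k\ge(1+\epsilon_0)\log_d n$, we find a density $r_f\in(0,1/2)$, defined by percolation on the hypercube, below which the answer changes at $k=n^{(1+o(1))/\log^* n}$. With high probability, shorter scopes leave a cluster with no frozen variable, and longer scopes freeze $n-o(n)$ variables in every cluster. For $d=2$ the density $r_f$ is sharp: above it every cluster has only $O(n/k)$ unfrozen variables.

## I. Introduction

A constraint satisfaction problem (CSP) asks for values of $n$ variables that meet a list of constraints. Its solutions fall into clusters, the classes connected by changes of one variable at a time. A variable is frozen in a cluster if it has the same value throughout that cluster. Freezing has been proposed as a cause of algorithmic hardness [1]. Since an algorithm need not return a typical solution, it is of interest to know when *every* cluster is frozen.

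For constraints of fixed length, freezing of typical solutions was proved by Achlioptas and Coja-Oghlan [2], and Molloy and Restrepo located its threshold in a class of Boolean models [3]. Less is known about all clusters. Achlioptas and Ricci-Tersenghi showed, for large $K$, that every cluster of random $K$-SAT has a majority of frozen variables above about $4/5$ of the satisfiability threshold [4]. Their tool is a local procedure called coarsening or whitening. Braunstein, Dall'Asta, Semerjian and Zdeborová studied its large deviations for hypergraph bicoloring by the non-rigorous cavity method [5]. They predicted that, for long constraints, unfrozen solutions survive up to half the satisfiability threshold. Iterated logarithms appear in their thresholds for a bounded number of whitening rounds.

In model d-k-CSP of Fan, Shen and Xu [6], the domain size $d$ and the scope length $k$ may grow with $n$, and the satisfiability transition is at normalized density $r=1$. Xu, Gong and Zhou [7] counted solution pairs, following [4, 8, 9]. For growing $k$ and $1/2<r<1$, they found that the solutions form well-separated regions of diameter $O(n/k)$. For the related model of $K$-SAT with logarithmic width, Zhao recently proved that typical solutions are isolated in a range of densities [10]. Neither kind of result shows that every cluster is frozen. For example, a Hamming ball of radius 1 has diameter 2 and no frozen variable.

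In this article we determine how far the diameter bound of [7] can be strengthened to a bound on the number of unfrozen variables. We assume that $d$ is constant and $k\ge(1+\epsilon_0)\log_d n$. The following hold with high probability.

- At every density, each cluster has at most $n/k$ times a tower of height $\ln n/\ln k+O(1)$ unfrozen variables.
- Below an explicit density $r_f<1/2$, when $\ln n/\ln k\to\infty$, some cluster attains this height asymptotically or has no frozen variable at all. This gives a transition at $k=n^{(1+o(1))/\log^*n}$.
- For $r>1/2$, and for $r>r_f$ if $d=2$, each cluster has only $O(n/k)$ unfrozen variables.

In particular, $r_f$ is the exact freezing threshold for $d=2$ and short scopes. We also show that whitening cannot detect the freezing that occurs below $r_f$ for long scopes with $k=o(n)$.

Section II defines the model and $r_f$, and Sec. III states the theorem and describes the method. The upper bounds are proved in Secs. IV and V, and the lower bound in Secs. VI and VII. Section VIII collects the resulting phases.

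## II. Model d-k-CSP and definitions

Fix constants $d\ge2$, $0<p<1$, $0<r<1$ and $\epsilon_0>0$, and let $k=k(n)$ satisfy
$$(1+\epsilon_0)\log_d n\le k\le n. \tag{1}$$
These assumptions hold throughout, and they cover Cases A and B of [7]. Put
$$\lambda=-\ln(1-p),\qquad t=\lceil rn\ln d/\lambda\rceil .$$
An instance has $n$ variables with values in $\mathbb Z_d$ and $t$ independent constraints. Constraint $a$ is generated in two steps.

1. Its scope $T_a$ is a uniformly random set of $k$ variables.
2. Its set $R_a$ of compatible tuples is a uniformly random subset of $\mathbb Z_d^{T_a}$ of size $\lfloor(1-p)d^k\rfloor$.

An assignment $\sigma$ is a *solution* if $\sigma|_{T_a}\in R_a$ for all $a$. Two solutions are adjacent if they differ in one variable, and a *cluster* is a connected component of solutions. A variable is *unfrozen* in a cluster if it takes at least two values there. Let $U$ be the largest number of unfrozen variables in any cluster, with $U=0$ if there is no solution. The *factor graph* joins each constraint to the variables of its scope.

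We write w.h.p. for "with probability tending to 1 as $n\to\infty$", and all estimates are for large $n$. Put
$$H=\frac{\ln n}{\ln k},\qquad \operatorname{tow}(x)=\begin{cases}1,&0\le x<1,\\ e^{\operatorname{tow}(x-1)},&x\ge1.\end{cases}$$
Let $\log^*n$ be the least integer $j\ge0$ with $\operatorname{tow}(j)\ge n$.

To define $r_f$, declare each 0/1 sequence with finitely many ones *open* independently with probability $1-p$. Paths change one coordinate at a time, and $\mathbf e_i$ is the $i$th unit vector. Let $Z_j$ be the set of points joined to $0$ by an open path that changes only the first $j$ coordinates. Let $F_j$ be the event that $0$ is open and that, for each $1\le i\le j$, some $y\in Z_{i-1}$ has $y+\mathbf e_i$ open. Define
$$\theta_j=\Pr(F_j),\qquad \theta=\lim_{j\to\infty}\theta_j,\qquad r_f=r_f(p)=\frac{\ln(1-p)}{\ln\theta}. \tag{2}$$

On $F_j$ we have $|Z_j|\ge j+1$. Given any configuration of the first $j$ dimensions in which $F_j$ holds, $F_{j+1}$ has probability $1-p^{|Z_j|}$. Hence
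$$\theta_j\prod_{i>j}(1-p^i)\le\theta\le\theta_j .$$
Since $\theta_1=(1-p)^2$ and $\theta_2=(1-p)^2(1-p^2)$, we get $0<r_f<1/2$, and $r_f\to1/2$ as $p\to0$. For $p=1/2$ we have $\theta_3=43/256$, which gives $0.36<r_f<0.39$.

## III. Method to show frozen and unfrozen variables

We prove three statements. The constants $C$ depend only on $d,p,r$ and, in the third statement, on $\epsilon$.

**Theorem.** *Let $d$ be constant and assume Eq. (1).*

*(1) For every $0<r<1$ there is $C$ such that w.h.p.*
$$U\le\frac nk\operatorname{tow}(H+C).$$

*(2) If $r>1/2$, or if $d=2$ and $r>r_f$, there is $C$ such that w.h.p. $U\le Cn/k$.*

*(3) If $r<r_f$ and $0<\epsilon<1$, there is $C$ such that, whenever $H\ge C$, w.h.p.*
$$U\ge\min\Big\{n,\ \frac nk\operatorname{tow}\big((1-\epsilon)H\big)\Big\}.$$

The tower has an informal explanation. Suppose that a typical scope contains $x$ variables that can already be changed. With their help, $e^{\Theta(x)}$ further variables per scope can be released, so about $\log^*n$ rounds release all variables. But each released variable needs helpers in $\Theta(k)$ constraints. The necessary rearrangement grows by a factor of about $k$ per round, and there is room for only about $H$ rounds.

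Statement (1) is proved by excluding sequences of solutions in which each member changes a prescribed number of new variables. Sequences of this type were used by Wein for independent sets [11]. Here they are used at a succession of scales, and at each scale we discard the constraints that meet the variables already found. Statement (2) is a first moment bound over the order in which variables first change, in the spirit of [4].

For statement (3) we find a solution with prescribed local properties and then change variables along trees. Rearrangements on trees were studied by Semerjian [12], and the exponential growth of our rounds is the counterpart of the iterated logarithms in [5]. Our trees have up to $n^{1-\Theta(\epsilon)}$ vertices, so collisions occur, and we provide spare helpers to avoid them.

We use two standard facts. Increasing events are positively correlated under a product measure (Harris [13]). The expectation of a convex function of a hypergeometric variable is at most that for the binomial variable with the same sample size and mean (Hoeffding [14]).

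Let $P_0$ be the law under which tuples are compatible independently with probability $1-p$. If an event $E$ depends on $M=e^{o(k)}$ specified tuples of one constraint, then
$$\Pr(E)=P_0(E)\,e^{O(M^2/d^k)}=P_0(E)\,e^{o(1/t)}. \tag{3}$$
Indeed, when the tuples are revealed one at a time, each conditional probability is within a factor $1+O(M/d^k)$ of $p$ or $1-p$, and $t=O(d^{k/(1+\epsilon_0)})$. Also, any $M$ distinct tuples are all compatible with probability at most $(1-p)^M$.

A *condition* on constraint $a$ is a family $E_a$ of subsets of $\mathbb Z_d^{T_a}$. Its *cost* is $\phi(E_a)=-\ln P_0(E_a)$. The next lemma extends the second moment argument for satisfiability in [6].

**Lemma 1.** *Let $\delta>0$ be constant and let $\rho=o(k)$ be an integer sequence. Let conditions $E_a$ be chosen as functions of the scopes. Suppose that w.h.p.*

- *each $E_a$ depends only on tuples with at most $\rho$ nonzero entries;*
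- *$\phi(E_a)\le\rho$ for every $a$;*
- *$\sum_a\phi(E_a)\le(1-\delta)n\ln d$.*

*Then w.h.p. there is an assignment $\sigma$ such that the translate $R_a-\sigma|_{T_a}$ belongs to $E_a$ for every $a$.*

*Proof.* Fix scopes with the three properties, and let $X$ count such assignments. For $z\in\mathbb Z_d^n$, call $a$ *close* if $z$ has at most $2\rho$ nonzero entries in $T_a$. The events of constraint $a$ at $\sigma$ and at $\sigma+z$ depend on $e^{o(k)}$ tuples. If $a$ is not close, they are independent under $P_0$. Otherwise their joint $P_0$-probability is at most $P_0(E_a)$. By Eq. (3),
$$\frac{\mathbb E X^2}{(\mathbb EX)^2}\le(1+o(1))\,d^{-n}\sum_z\exp\Big(\sum_{a\text{ close}}\phi(E_a)\Big). \tag{4}$$

Let $y=y(z)$ be the fraction of zero entries of $z$. Choose $\eta>0$ so that at most $d^{\delta n/2}$ vectors have $y>1-\eta$. These vectors contribute $O(d^{-\delta n/2})$ to Eq. (4). The others contribute at most $(1+o(1))Y$, where
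$$Y=d^{-n}\sum_{z:\,y\le1-\eta}e^{\rho\,\#\{a\text{ close}\}} .$$

Now average $Y$ over unrestricted random scopes. A scope is close with probability at most $\binom k{2\rho}y^{k-2\rho}$. So the summand for $z$ has expectation at most
$$\exp\big(t\,e^{o(k)}y^{k-2\rho}\big).$$
Put $y_0=d^{-1/(1+\epsilon_0/2)}>1/d$. For $y\le y_0$ the exponent is $o(1)$. For $y_0<y\le1-\eta$ it is $o(n)$, and these vectors form a fraction $e^{-\Omega(n)}$ of $\mathbb Z_d^n$. Thus $\mathbb EY\le1+o(1)$.

Since $Y\ge1-o(1)$ for all scopes, $Y\to1$ in probability. The lemma follows from $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$, applied conditionally on the scopes. ∎

## IV. The number of unfrozen variables at every density

We prove statement (1). Put $N=\lceil n/k\rceil$, so that $1\le kN/n\le2$, and define
$$f_0=0,\qquad g_j=\lceil48e^{3f_j}/r\rceil,\qquad f_{j+1}=f_j+g_j .$$
For $j\ge1$ we have $e^{f_j}\le f_{j+1}\le e^{4f_j}$, and so $8f_{j+1}\le e^{8f_j}$. Hence, for a constant integer $C_0$,
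$$\operatorname{tow}(j-1)\le f_j\le\tfrac18\operatorname{tow}(j+C_0)\qquad(j\ge1). \tag{5}$$

If $f_{\lceil H\rceil}>\ln\ln n$, then $\operatorname{tow}(H+C_0+3)\ge n$ and there is nothing to prove. So assume $f_{\lceil H\rceil}\le\ln\ln n$. By Eq. (5), $H\le\log^*n$, and therefore $(\ln n)^{3H}=k^{o(1)}$. Put
$$\Lambda=\frac{k}{\ln^3n},\qquad \ell_j=\Big\lceil\frac N{\Lambda^{j+1}}\Big\rceil .$$
Let $j_*$ be the least positive integer with $\Lambda^{j_*}\ge N$, so that $\ell_{j_*-1}=1$. Since $\Lambda^H=n/k^{o(1)}\ge N$, we have $j_*\le\lceil H\rceil$. In particular $e^{3f_j}\le g_j\le\ln\ln n$ for $j<j_*$. If $j_*\ge2$, then $\Lambda<N$, which gives $k\le n^{2/3}$.

### A. Sequences of solutions that do not exist

For $0\le j<j_*$ put $M=\lceil g_jN/\ell_j\rceil$. A *ladder of stage $j$* consists of an assignment $\sigma$, a set $W$ of at most $f_jN$ variables, and solutions $\tau_1,\dots,\tau_M$ for which the sets
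$$S_i=\{v\notin W:\tau_i(v)\ne\sigma(v)\},\qquad B_i=S_i\setminus(S_1\cup\dots\cup S_{i-1})$$
satisfy
$$|B_i|=\ell_j\ \text{ for all }i,\qquad \sum_i|S_i|\le\frac n{\ln^2n}. \tag{6}$$
We show that w.h.p. no ladder exists.

The *shape* of a ladder records $W$ and the restrictions of the vectors $\tau_i-\sigma$ to the complement of $W$. It is specified by $W$ and at most $n/\ln^2n$ triples (index, variable, value). Since also $|W|\le n/\ln^2n$, there are $e^{O(n/\ln n)}$ possible shapes.

Fix a shape. Call a scope *useful* if it avoids $W$ and meets at least $g_j/6$ of the sets $B_i$. A random scope avoids $W$ with probability at least $e^{-3f_j}$. This is trivial for $j=0$. For $j\ge1$ it follows from the lower bound $(1-|W|/(n-k))^k$ and $k\le n^{2/3}$.

Given that it avoids $W$, the scope meets each $B_i$ with probability at least $1-e^{-k\ell_j/n}\ge k\ell_j/(3n)$. So the number of sets it meets has mean at least $g_j/3\ge16$. The events of meeting two disjoint sets are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, a scope is useful with probability at least $e^{-3f_j}/2$.

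By the Chernoff bound, fewer than $te^{-3f_j}/4$ scopes are useful with probability at most
$$\exp(-te^{-3f_j}/16)=e^{-\Omega(n/\ln\ln n)}.$$
Hence w.h.p. every shape of every stage has at least $te^{-3f_j}/4$ useful scopes.

Fix such scopes, a shape and $\sigma$. On a useful scope the restrictions of all the $\tau_i$ are now determined. If the scope meets $B_i$, then the restriction of $\tau_i$ differs from those of $\tau_1,\dots,\tau_{i-1}$. Thus at least $g_j/6$ specified tuples must be compatible. This happens on all useful scopes with probability at most
$$\exp\big(-\lambda t\,g_je^{-3f_j}/24\big)\le d^{-2n}.$$
A union bound over $\sigma$, the shapes and the stages proves the claim.

### B. Covering the unfrozen variables

Suppose that no ladder exists. Fix a cluster $\mathcal C$ and $\sigma\in\mathcal C$. We construct sets $W_0=\emptyset,W_1,\dots,W_{j_*}$ with $|W_j|\le f_jN$ such that, for $j\ge1$,
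$$\text{every }\tau\in\mathcal C\text{ differs from }\sigma\text{ in fewer than }\ell_{j-1}\text{ variables outside }W_j. \tag{7}$$

Given $W=W_j$, choose $\tau_1,\tau_2,\dots$ greedily. Suppose that some member of $\mathcal C$ differs from $\sigma$ in at least $\ell_j$ variables outside $W\cup S_1\cup\dots\cup S_{i-1}$. Along a path from $\sigma$ to that member, this number changes by at most one per step. So we can choose $\tau_i\in\mathcal C$ for which it equals $\ell_j$.

Suppose that this continues for $M$ steps, and note that $M\ell_j\le2g_jN$.

- If $j=0$, each $S_i$ lies in $B_1\cup\dots\cup B_M$. So $\sum_i|S_i|\le M^2\ell_0\le4g_0^2N\Lambda$.
- If $j\ge1$, Eq. (7) gives $|S_i|<N/\Lambda^j\le\Lambda\ell_j$. So $\sum_i|S_i|\le2g_jN\Lambda$.

Since $N\Lambda\le2n/\ln^3n$, Eq. (6) holds in both cases, and we have a ladder. Therefore the process stops after at most $M-1$ steps. Let $W_{j+1}$ be the union of $W_j$ and the sets $S_i$ found. This adds fewer than $g_jN$ variables and gives Eq. (7) for $j+1$.

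Since $\ell_{j_*-1}=1$, all variables outside $W_{j_*}$ are frozen in $\mathcal C$. Hence $U\le f_{j_*}N$, and Eq. (5) proves statement (1). ∎

## V. Frozen variables above the density $r_f$

We prove statement (2). For $k>\sqrt n$ it follows from statement (1), so assume $k\le\sqrt n$.

For a fixed positive integer $u$, a *block system* is a sequence of $u^4$ disjoint sets, each of $b=\lceil n/(u^3k)\rceil$ variables. Call a scope *simple* if it contains at most one variable from each block. Whenever $k=o(n)$, a random scope has the following two properties.

- Its number of variables in the blocks has mean $u+o(1)$ and variance at most the mean.
- Its expected number of pairs in a common block is at most $u^4\binom b2(k/n)^2\le u^{-2}$.

Choose $J\ge1$ and $\delta>0$ with
$$(1-2\delta)\,r\ln(1/\theta_J)>\lambda. \tag{8}$$
This is possible when $r>r_f$. When $r>1/2$ we take $J=1$.

For large $u$, a scope is simple and meets at least $J$ blocks with probability at least $1-\delta$. There are at most $(en/b)^{u^4b}=e^{o(n)}$ block systems. By the Chernoff bound, w.h.p. every block system has at least $(1-2\delta)t$ such scopes. Fix scopes with this property.

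Suppose that a cluster has at least $u^4b$ unfrozen variables. Take a walk that starts at a solution $\sigma$ and visits the whole cluster. Order the unfrozen variables by the time of their first change, and cut the first $u^4b$ of them into consecutive blocks. Record also the first new value of each of these variables. There are $e^{o(n)}$ possibilities for the blocks and values.

Consider a simple scope meeting at least $J$ blocks. Let $v_1,\dots,v_J$ be its first $J$ variables in block order. Before the first change of $v_i$, only $v_1,\dots,v_{i-1}$ have changed within this scope. The restriction of the walk to the scope always stays in $R_a$.

If $d=2$, it follows that $F_J$ holds in the cube based at $\sigma|_{T_a}$ with directions $v_1,\dots,v_J$. If $J=1$ and $d$ is arbitrary, two specified tuples are compatible. In either case the event has $P_0$-probability $\theta_J$.

By Eqs. (3) and (8), such a cluster exists with probability at most
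$$d^n\,e^{o(n)}\,\theta_J^{(1-2\delta)t}\to0 .$$
Hence w.h.p. $U<u^4b\le2un/k$. ∎

## VI. A solution with many helpers below the density $r_f$

In this section $r<r_f$, $k=o(n)$, and $D$ is a fixed positive integer. Put
$$c=\frac{(1-p)^2}2,\qquad \gamma=\frac{1-e^{-c}}4,\qquad s=\lceil\ln^2k\rceil,\qquad \beta=(\log^*n)^{-1/2}.$$
Let $u$ be a sufficiently large integer, depending only on $p,r,D$.

### A. Levels of variables

We partition the variables into levels $V_1,\dots,V_{h_*}$, independently of the instance. The level $V_1$ is the union of a block system with parameter $u$. Define
$$x_1=u,\qquad x_{i+1}=\min\{e^{\gamma x_i},\beta k\}.$$
For $i\ge2$, let $V_i$ consist of $\lceil x_in/k\rceil$ new variables, until the variables run out. Only the last level may be smaller. Every level has at most $2\beta n$ variables.

Let $i_*$ be the first index with $x_i=\beta k$. For large $u$ we have $\gamma u/2\ge e$, and every $x\ge u$ satisfies $e^{\gamma x}\ge x+1$ and $\frac\gamma2e^{\gamma x}\ge e^{\gamma x/2}$. By induction,
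$$x_i\ge u+i-1,\qquad x_i\ge\gamma x_i/2\ge\operatorname{tow}(i)\qquad(i<i_*), \tag{9}$$
and $x_i=\beta k$ for all $i\ge i_*$. Also $x_i\le\operatorname{tow}(i+O(1))$ and $\ln\ln n\le\beta k\le n$. Therefore
$$i_*=\log^*n+O(1),\qquad h_*\le i_*+1/\beta . \tag{10}$$

The levels *available* to $v\in V_j$ are $V_1,\dots,V_{j-1}$ if $j\ge2$, and $V_2,\dots,V_{h_*-1}$ if $j=1$. The *candidates* of constraint $a$ in level $i$ are the first $s$ variables of $T_a\cap V_i$ in a fixed order, or all of them if there are fewer.

### B. Conditions and their costs

Call the members of a subset of $\mathbb Z_d^{T_a}$ open. The condition $E_a$ has two parts.

**(E1)** The tuple $0$ is open. For each $v\in T_a\cap V_1$ there is an open path of 0/1 tuples from $0$ to some $y$ with $y+\mathbf e_v$ open, and this path changes only variables in blocks earlier than that of $v$.

**(E2)** For each $v\in T_a$, either $\mathbf e_v$ is open, or some level available to $v$ contains $D+1$ candidates $w$ for which both $\mathbf e_w$ and $\mathbf e_w+\mathbf e_v$ are open.

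**Lemma 2.** *W.h.p. there is a solution $\sigma$ such that $R_a-\sigma|_{T_a}$ satisfies (E1) and (E2) for every $a$.*

*Proof.* We check the hypotheses of Lemma 1.

(1) *Individual costs.* Put $k_i=|T_a\cap V_i|$, and let $\phi_1$ be the cost of (E1). Part (E1) holds if $0$ and all $\mathbf e_v$ with $v\in T_a\cap V_1$ are open, so $\phi_1\le\lambda(1+k_1)$. For a simple scope, (E1) is the event $F_{k_1}$, so $\phi_1\le\ln(1/\theta)$.

Let $\phi_v$ be the cost of (E2) for the variable $v$. Let $\nu_v$ be the largest number of candidates in a level available to $v$. We have
$$\Pr\big(\mathrm{Bin}(\nu,(1-p)^2)\le D\big)\le2^D(1-c)^\nu\le2^De^{-c\nu}.$$
So (E2) fails for $v$ with $P_0$-probability at most $p\min\{1,2^De^{-c\nu_v}\}$. Since $-\ln(1-px)\le\lambda x$ on $[0,1]$,
$$\phi_v\le\lambda\min\{1,2^De^{-c\nu_v}\}. \tag{11}$$
All these events are increasing, so Harris's inequality gives $\phi(E_a)\le\phi_1+\sum_{v\in T_a}\phi_v$.

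(2) *The largest cost.* Put $\xi=(\ln(1/\beta))^{-1/2}=o(1)$. Then
$$\Pr(k_i\ge\xi k)\le(2e\beta/\xi)^{\xi k}=e^{-\omega(k)}=n^{-\omega(1)}.$$
So w.h.p. $k_i\le\xi k$ for all scopes and levels. In that case each $E_a$ depends only on tuples with $o(k)$ nonzero entries, and $\phi_1=o(k)$.

Since $sh_*=o(k)$, each scope then has at least $s$ variables in some level $i$ with $2\le i<h_*$. Take the first such level. The variables of the scope in $V_1$ or above level $i$ have $\nu_v=s$, so their costs $\phi_v$ total at most $\lambda2^Dke^{-cs}=o(1)$. At most $sh_*+\xi k$ variables remain, each of cost at most $\lambda$. Thus $\phi(E_a)=o(k)$ uniformly in $a$.

(3) *The total cost.* Given that a scope contains a specified pair of variables, $\mathbb E(1+k_1)\le u+4$. Summing over pairs in a common block gives
$$\mathbb E\phi_1\le\ln(1/\theta)+\lambda(u+4)/u^2 .$$

Let $v\in V_{i+1}$ and condition on $v\in T_a$. Then $k_i$ is hypergeometric with mean at least $x_i/2$, and $\nu_v\ge\min\{s,k_i\}$. Hoeffding's comparison gives
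$$\mathbb Ee^{-c\nu_v}\le e^{-cs}+e^{-2\gamma x_i}.$$
Since $\mathbb Ek_{i+1}\le2e^{\gamma x_i}$, Eqs. (9)–(11) yield
$$\mathbb E\sum_{v\in T_a\setminus V_1}\phi_v\le\lambda2^D\Big(ke^{-cs}+2\sum_{i<h_*}e^{-\gamma x_i}\Big)\le\frac{\lambda2^{D+1}e^{-\gamma u}}{1-e^{-\gamma}}+o(1).$$

The quantities $\phi_1+\sum_{v\in T_a\setminus V_1}\phi_v$ are independent for different $a$. They have bounded mean and are at most $\lambda(k+1)$, so their sum has variance $O(tk)=o(t^2)$. By step (2), the terms $\phi_v$ with $v\in V_1$ add $o(t)$ w.h.p. Hence w.h.p.
$$\sum_a\phi(E_a)\le\big(\ln(1/\theta)+\zeta(u)+o(1)\big)t,$$
where $\zeta(u)\to0$ as $u\to\infty$. Finally, $t\ln(1/\theta)=(r/r_f)\,n\ln d+O(1)$ and $r<r_f$. So Lemma 1 applies for large $u$. The assignment it gives is a solution by (E1). ∎

## VII. Unfrozen variables in the cluster of this solution

We prove statement (3). Take $D=\lceil24/\epsilon\rceil+1$, choose $u$ as in Sec. VI, and put $L=4u^4$. Assume
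$$H\ge C:=\max\{2(D+1)L,\ 2/(1-\epsilon)\}.$$
Then $k^{(D+1)L}\le\sqrt n$ and $k^{2L}\le n^{\epsilon/6}$. Take $\sigma$ from Lemma 2, and translate the values so that $\sigma=0$.

Put $h=\lfloor(1-\epsilon/2)H\rfloor$. Call a variable *eligible* if all levels available to it have index at most $h$. We show that w.h.p. every eligible variable is unfrozen in the cluster of $0$.

### A. Changing a variable along a tree

**Lemma 3.** *Let $\mathcal T$ be a subtree of the factor graph, rooted at a variable $v$, that contains every edge incident to any of its variables. Suppose that each constraint $a$ of $\mathcal T$, with parent $w$, has a path of compatible 0/1 tuples that starts at $0$, changes only children of $a$, and ends at some $y$ with $y+\mathbf e_w\in R_a$. Then $v$ is unfrozen in the cluster of the solution $0$.*

*Proof.* Call a variable $w$ of $\mathcal T$ *ready* in a solution if all its child constraints are satisfied for both values $0$ and $1$ of $w$. Variables outside $\mathcal T$ will stay at $0$, so readiness depends only on the grandchildren of $w$.

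We show by induction on height that, if $w$ and its descendants are at $0$, then $w$ can be made ready by a path of solutions that changes only its proper descendants. Treat the child constraints $a$ of $w$ in turn. First make all children of $a$ ready; their subtrees are disjoint. Then follow the given path for $a$.

Each step of this path changes one child $w'$ of $a$. The constraints containing $w'$ are $a$, which stays satisfied, and the child constraints of $w'$, which stay satisfied because $w'$ is ready. The step does not affect the readiness of any child of $a$. At the end, $a$ permits both values of $w$.

Once the root is ready, its value can be changed. ∎

### B. Growing the tree

Fix an eligible $v$. Start with the tree formed by $v$ and all its constraints. Process the levels $i$ in decreasing order, from the highest level available to $v$ down to level 1. The construction uses only the scopes.

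At the start of step $i$, let $A$ be the set of constraints in the tree. Let $G_i$ be the subgraph of the factor graph formed by the edges at $V_i\setminus\{v\}$. An edge $aw$ of $G_i$ with $a\in A$ is *bad* if some non-backtracking walk in $G_i$ of length at most $L$ starts with $a,w$ and ends in $A$. Otherwise it is *good*.

For each $a\in A$ and each candidate $w$ of $a$ in level $i$ with $aw$ good, add the following walks to the tree.

- If $i\ge2$, add the edge $aw$ and all walks $a,w,a'$ with $a'\ne a$.
- If $i=1$, add all non-backtracking walks in $G_1$ that start with $a,w$ and in which each variable lies in an earlier block than the preceding variable.

These walks have length at most $2u^4=L/2$, and their family is closed under taking initial segments of positive length. None ends in $A$, since its first edge is good.

Distinct walks also have distinct endpoints. Otherwise, take two with a common endpoint and minimum total length. If their last edges coincided, deleting them would give a shorter such pair or a walk ending in $A$. So their last edges differ. The first walk followed by the reverse of the second is then non-backtracking, has length at most $L$, and ends in $A$. This contradicts goodness.

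The graph therefore remains a tree, and by construction it contains every edge at each of its variables.

### C. The number of bad edges

**Lemma 4.** *W.h.p., for every eligible $v$ and at every step, each $a\in A$ has at most $D$ bad edges.*

*Proof.* (1) *The set $A$ is small.* Each variable has binomial degree with mean $O(k)$, and $k\ge\log_dn$. So w.h.p. all degrees are at most some $\Delta=O(k)$. Each step with $i\ge2$ multiplies $|A|$ by at most $1+s\Delta$. Thus, at the start of every step,
$$|A|\le(2s\Delta)^h=k^{(1+o(1))h}\le n^{1-\epsilon/3}. \tag{12}$$

(2) *Few members of $A$ are near $a$.* Fix $v$ and $i$, and condition on all edges outside $G_i$. This determines $A$. Suppose that $|A|\le n^{1-\epsilon/3}$. The sets $T_a\cap(V_i\setminus\{v\})$ are now independent uniform subsets of prescribed sizes at most $k$. Since $i<h_*$, we have $|V_i\setminus\{v\}|\ge n/k$. Hence any $\ell$ specified edges are all present in $G_i$ with probability at most $(k^2/n)^\ell$.

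Suppose that $a\in A$ has $D-1$ other members of $A$ within distance $L$ in $G_i$. Then some tree with $\ell\le(D-1)L$ edges contains $a$ and these members. For each $\ell$ there are $O(|A|^{D-1}n^{\ell-D+1})$ possible trees. So this event has probability
$$O\big((k^{2L}|A|/n)^{D-1}\big)=O\big(n^{-\epsilon(D-1)/6}\big)=O(n^{-4}).$$
By Eq. (12) and a union bound over $v,i,a$, w.h.p. it never occurs.

(3) *Small subgraphs have at most one cycle.* Without conditioning, any $\ell$ specified edges are present in the factor graph with probability at most $(k/n)^\ell$. The expected number of connected subgraphs with $\ell\le(D+1)L$ edges and at most $\ell-1$ vertices is therefore $O(k^{(D+1)L}/n)=o(1)$.

(4) Assume the conclusions of (2) and (3), and suppose that $a$ has $D+1$ bad edges. Choose a witnessing walk for each, and let $\Gamma$ be their union. By (3), $\Gamma$ has at most one cycle. So all components of $\Gamma-a$, with at most one exception, are trees joined to $a$ by one edge. The exception is joined by at most two edges.

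At least $D-1$ of the bad edges thus enter distinct components of the first kind. A non-backtracking walk cannot leave such a component. Each of them therefore contains a member of $A$ within distance $L$ of $a$, contradicting (2). ∎

### D. Counting the unfrozen variables

Assume the conclusions of Lemmas 2 and 4. We check the path hypothesis of Lemma 3 for the tree of an eligible $v$. Let $a$ be a constraint of the tree with parent $w$. If $w\ne v$, then $a$ does not contain $v$.

If $w\in V_1\setminus\{v\}$, all variables of $T_a$ in blocks earlier than that of $w$ are children of $a$. So (E1) supplies the path.

Otherwise $a$ belongs to $A$ while each level available to $w$ is processed. If $\mathbf e_w\in R_a$, the path of length zero suffices. If not, (E2) supplies $D+1$ candidates in one available level. By Lemma 4, one of them, $w'$, has a good edge to $a$ and is therefore a child of $a$. The path $0,\mathbf e_{w'}$ suffices.

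Hence every eligible variable is unfrozen in the cluster of $0$. If $h_*\le h$, all variables are eligible, and $U=n$.

Now suppose $h_*>h$, and put $h_1=\lfloor(1-\epsilon)H\rfloor\ge2$. If $h_1\ge i_*$, then $H\ge\log^*n-O(1)$, and Eq. (10) gives
$$h\ge h_1+\epsilon H/2-1\ge i_*+1/\beta\ge h_*,$$
a contradiction. So $h_1<i_*$. The level $V_{h_1}$ is not the last one, and its variables are eligible. By Eq. (9),
$$U\ge|V_{h_1}|\ge\frac nk\operatorname{tow}(h_1)=\frac nk\operatorname{tow}\big((1-\epsilon)H\big).$$
This proves statement (3). ∎

## VIII. Freezing phase of model d-k-CSP

Fix $0<\epsilon<1$. If $k\le n^{(1-\epsilon)/\log^*n}$, then $(1-\epsilon)H\ge\log^*n$, and the lower bound in statement (3) equals $n$. If $k\ge n^{(1+\epsilon)/\log^*n}$, then $H+C\le\log^*n-3$, and the tower in statement (1) is less than $\ln\ln n$. Table I lists the consequences of the theorem.

| Density | Scope length | Largest number of unfrozen variables, w.h.p. |
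|---|---|---|
| $0<r<r_f$ | $k\le n^{(1-\epsilon)/\log^*n}$ | $U=n$ |
| $0<r<r_f$ | $n^{(1+\epsilon)/\log^*n}\le k\le n^{o(1)}$ | $U=\frac nk\operatorname{tow}\big((1+o(1))H\big)$ |
| $0<r<1$ | $k\ge n^{(1+\epsilon)/\log^*n}$ | $U\le\frac nk\ln\ln n=o(n)$ |
| $0<r<1$ | $k\ge n^\epsilon$ | $U=O(n/k)$ |
| $r>1/2$, or $r>r_f$ and $d=2$ | any | $U=O(n/k)$ |

**Table I.** Freezing for constant $d$ and $(1+\epsilon_0)\log_dn\le k\le n$.

We note four consequences.

(1) For every constant $d$ and $r<r_f$, there is a transition in the scope length at $k=n^{(1+o(1))/\log^*n}$. Below it some cluster has no frozen variable. Above it every cluster has $n-o(n)$ frozen variables.

(2) For $d=2$ and $k\le n^{(1-\epsilon)/\log^*n}$, which includes logarithmic scope lengths, the freezing threshold is exactly $r_f(p)$. The limit of $U/n$ drops there from 1 to 0. This threshold is strictly below the density $1/2$ at which the pair count of [7] starts to apply. Its limit $1/2$ as $p\to0$ agrees with the ratio predicted in [5] for constraints that forbid few tuples.

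(3) Consider strengthening the cluster diameter bound of [7] to the statement that each cluster varies only on one set of $O(n/k)$ variables. This holds throughout the range $1/2<r<1$ of [7], and for $r>r_f$ when $d=2$. For $r<r_f$ it holds if and only if $\ln n/\ln k$ is bounded.

(4) Whitening cannot prove statement (1). Starting from a solution, whitening repeatedly marks a variable $v$ if each constraint containing $v$ has a compatible tuple that differs from the solution at $v$ and otherwise only at marked variables. Variables that are never marked are frozen. For the solution of Lemma 2, conditions (E1) and (E2) mark all blocks and then all levels in order. So for $r<r_f$ and $n^{(1+\epsilon)/\log^*n}\le k=o(n)$, w.h.p. some solution is completely whitened although its cluster has $n-o(n)$ frozen variables.

## IX. Conclusion

For model d-k-CSP with constant domain size and $k\ge(1+\epsilon_0)\log_dn$, we bounded the number of unfrozen variables in every cluster by $n/k$ times a tower of height $\ln n/\ln k+O(1)$. Below the density $r_f$, a construction with asymptotically the same tower height places the freezing transition at $k=n^{(1+o(1))/\log^*n}$. For $d=2$ and shorter scopes, $r_f$ is the exact density at which the last cluster without frozen variables disappears.

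For $d\ge3$ and short scopes, our bounds leave the interval $r_f\le r\le1/2$ open. We have not treated growing domains or the critical windows, and we make no claim about the running time of algorithms.

## References

[1] L. Zdeborová and F. Krzakala, Phys. Rev. E **76**, 031131 (2007).

[2] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, arXiv:0803.2122.

[3] M. Molloy and R. Restrepo, *Frozen variables in random boolean constraint satisfaction problems*, arXiv:1209.4829.

[4] D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, arXiv:cs/0611052.

[5] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, *The large deviations of the whitening process in random constraint satisfaction problems*, arXiv:1602.01700.

[6] Y. Fan, J. Shen and K. Xu, Artif. Intell. **193**, 1–17 (2012).

[7] W. Xu, F. Gong and G. Zhou, *Widely distributed clusters of the constraint satisfaction problem model d-k-CSP*, arXiv:1812.07358.

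[8] M. Mézard, T. Mora and R. Zecchina, Phys. Rev. Lett. **94**, 197205 (2005).

[9] W. Xu, P. Zhang, T. Liu and F. Gong, J. Stat. Mech., P12006 (2015).

[10] C. Zhao, *Solution-space geometry of logarithmic-width K-SAT and self-referential hardness*, arXiv:2611.35985.

[11] A. S. Wein, *Optimal low-degree hardness of maximum independent set*, arXiv:2010.06563.

[12] G. Semerjian, *On the freezing of variables in random constraint satisfaction problems*, arXiv:0705.2147.

[13] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13–20 (1960).

[14] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13–30 (1963).
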